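\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf The Exact Number of Visits Needed to Identify Covariate-Specific Subgroup Curves in Additive Mixed Effect Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many visits per subject are needed in the additive mixed effect model where each covariate has its own latent subgroups. The model has $q$ random effects, consisting of an intercept and polynomial trends, and smooth subgroup curves defined up to their span. The covariates have a density that is positive on ordered designs, and they are independent of the memberships and errors. The distributions of the random effects and errors are arbitrary. We prove that
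\[
\max\{q+1,\ \lfloor\log_2 m\rfloor+1\}
\]
visits are necessary and sufficient to identify the numbers of subgroups, their curves and their joint proportions in every such model with at most $m$ subgroups per covariate. With a random intercept, $T\ge2$ visits therefore identify $2^T-1$ subgroups on each of any number of covariates. They can fail to identify $2^T$, even with known normal errors. For the random intercept model we also give a polynomial-time estimator. Under uniform bounds on smoothness, separation, proportions, design density and a first moment of the errors, it attains the oracle rate $n^{-2r/(2r+1)}$ for curves of smoothness $r$ as soon as the identification threshold is reached.
\end{abstract}

\section{Introduction}

Patients who share a diagnosis may differ in how their disease progresses and in how it responds to other measured factors, and the two kinds of difference need not divide them in the same way. \citet{bo} described this situation by a semiparametric additive mixed effect model with a separate partition of the subjects for each covariate. Their procedure fits splines to every subject and clusters the coefficients within a backfitting loop. Its stated error bound tends to zero only when every subject is seen increasingly often. In their analysis of primary biliary cirrhosis (PBC), the need for long records left 62 of 312 patients. It is natural to ask how many visits the problem itself requires.

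Most theory for clustering longitudinal curves assumes long records; see \citet{abraham}, \citet{vogt} and \citet{zhu}. This includes work on covariate-specific partitions of linear coefficients, such as \citet{li} and \citet{cyt}. With a fixed number of visits some subjects are always misclassified, and $k$-means estimators generally converge to pseudo-true values \citep{bm}. Growth mixture models \citep{verbeke,muthen} accommodate short records by specifying the distributions of the random effects and errors. However, \citet{bauer} showed that nonnormality alone can then produce spurious subgroups.

Nonparametric mixture theory avoids such specifications by assuming that the measurements are independent within a component. \citet{allman} identified linearly independent components from three measurements, and generic latent class models from a logarithmic number. For arbitrary components and identically distributed measurements, \citet{vs} proved that $m$ components require exactly $2m-1$ measurements, or $2m$ if larger mixtures must also be excluded. \citet{vsa} obtained bounds between these regimes. The independence assumption fails in a mixed effect model, because the visits of a subject share a random effect.

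A further line of work uses variation in a covariate. \citet{huang} identified mixtures of transversal regression curves with normal errors, and \citet{ma} treated linear regressions with unknown errors. \citet{aragam} obtained uniformly consistent estimators using distinct proportions and a point of separation. Closest to our approach, \citet{kl} eliminated unknown component error distributions by varying the covariate in the Laplace or Fourier transform of the response, under a local non-parallel condition on the curves. These results use one observation per subject. They do not cover general curves that run together, branch and meet again, for which one must also decide which pieces belong to the same subgroup.

This paper makes three contributions, under the conditions listed in Section 3. First, we find the exact number of visits needed for identification with smooth curves and exogenous, continuously distributed covariates. It is $\max\{q+1,\lfloor\log_2m\rfloor+1\}$, where $q$ counts the random effects and $m$ bounds the number of subgroups on a single covariate. The errors may have any serial dependence and any subgroup-specific distribution, and the random effects may depend on the covariates. The cost of removing the random effects and the cost of separating the subgroups do not add.

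Second, identification holds against all competing models with finitely many subgroups, however numerous. It holds for one covariate regardless of how many subgroups the others have. When all covariates meet the bound, the overlap between their partitions is identified too.

Third, in the random intercept model, estimation needs no additional visit. Over classes with separated curves and uniform regularity bounds, the minimax risk is of constant order below the threshold and of the oracle order at the threshold. The latter rate is attained in time polynomial in the number of subjects.

Section 2 describes the model and the estimator, and Section 3 states the theorems. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Methods}

\subsection{The model}

We observe $n$ independent and identically distributed subjects, each at $T$ visits. Subject $i$ has responses $Y_i=(Y_{i1},\ldots,Y_{iT})^\top$, covariates $X_i=(X_{itj})\in[0,1]^{T\times p}$ and an unobserved membership vector
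\[
G_i=(G_{i1},\ldots,G_{ip})\in\prod_{j=1}^p\{1,\ldots,m_j\}.
\]
The $k$th subgroup on covariate $j$ is $\Omega_{kj}=\{i:G_{ij}=k\}$. The model is
\begin{equation}\label{model}
Y_{it}=\alpha_i+\sum_{j=1}^p f_{G_{ij}j}(X_{itj})+\sum_{j=1}^p\sum_{a=1}^{d_j}b_{ija}X_{itj}^a+\varepsilon_{it}.
\end{equation}
The degrees $d_j\ge0$ are given, so there are $q=1+\sum_jd_j$ random effects. The intercept $\alpha_i$ includes any baseline term $S_i^\top\beta$. Random effects attached to external variables can be included in $\varepsilon_{it}$, provided that (A3) below holds. The models simulated by \citet{bo} thus have all $d_j=0$, which we call the \emph{random intercept model}.

Write $\pi_g=P(G_i=g)$ and $\pi_{kj}=P(G_{ij}=k)$. Some $\pi_g$ may vanish, so the partitions may coincide, be nested or cross. A polynomial of degree $d_j$ can be moved between $f_{kj}$ and the random effects, and we remove this ambiguity by making $f_{kj}$ orthogonal to such polynomials. Our targets are $m_j$, $f_{kj}$ and $\pi_g$. Individual labels cannot in general be recovered from a fixed number of noisy visits.

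For unbalanced data, the results apply to the first $T$ visits of the subjects with at least $T$ visits, when the assumptions hold in that subpopulation.

\subsection{Subgroup estimation algorithm}

The algorithm is for the random intercept model with $T\ge2$. Put $u=(1,\ldots,1,1-T)^\top$ and reduce each response vector to the contrast $W_i=u^\top Y_i$, which is free of $\alpha_i$. For a family of curves $f=(f_{kj})$, define
\begin{equation}\label{F}
F_g(x)=\sum_{t=1}^T\sum_{j=1}^pu_tf_{g_jj}(x_{tj}).
\end{equation}
We form $F_g^{(s)}$, $\tilde F_g$ and $H_g$ from families $f^{(s)}$, $\tilde f$ and $h$ in the same way. If $(G_i,\varepsilon_i)$ is independent of $X_i$, then
\begin{equation}\label{Phi}
E(e^{\ii\lambda W_i}\mid X_i=x)=\Phi_{f,c}(\lambda,x):=\sum_gc_g(\lambda)e^{\ii\lambda F_g(x)},
\end{equation}
where $c_g(\lambda)=E\{I(G_i=g)e^{\ii\lambda u^\top\varepsilon_i}\}$ and hence $c_g(0)=\pi_g$. We fit \eqref{Phi} by least squares. With $K=\lceil\log\log n\rceil$ and $\Lambda=\{1/K,2/K,\ldots,1\}$, the criterion is
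\[
Q_n(\psi)=\frac1{nK}\sum_{i=1}^n\sum_{\lambda\in\Lambda}\bigl|e^{\ii\lambda W_i}-\psi(\lambda,X_i)\bigr|^2 .
\]

Fix an integer $r\ge1$ and a constant $L>0$. Let $\cH$ consist of the functions $\phi$ on $[0,1]$ such that $\int\phi=0$, $\phi^{(r-1)}$ is $L$-Lipschitz and $|\phi^{(a)}(0)|\le L$ for $1\le a<r$. Let $\cH_J$ be the set of splines in $\cH$ whose $r$th derivative is constant on each of $J$ equal subintervals. These constants and the initial derivatives parametrize $\cH_J$ linearly by $[-L,L]^{J+r-1}$. Let $\cH_J^\circ$ be the finite subset whose parameters are multiples of $L/J$. Averaging $\phi^{(r)}$ over the subintervals and rounding shows that each $\phi\in\cH$ is within $C/J$ of $\cH_J^\circ$ in the supremum norm.

Finally, let $\mathcal C$ consist of the families $(c_g)$ of $L$-Lipschitz maps from $[0,1]$ to the closed complex unit disc for which $(c_g(0))$ is a probability vector.

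\subsubsection{Initial estimates and the number of subgroups}

Choose $(\widehat m,f^{(0)},c^{(0)})$ to minimize
\begin{equation}\label{init}
Q_n(\Phi_{f,c})+\frac1K\sum_{j=1}^pm_j
\quad\text{over}\quad 1\le m_j<2^T,\quad f_{kj}\in\cH_K^\circ,\quad c\in\mathcal C .
\end{equation}
There are $(2K+1)^{O(K)}=n^{o(1)}$ choices of the curves. For each choice, the problem is convex in the values of $c$ on $\{0\}\cup\Lambda$, and linear interpolation supplies the other values.

\subsubsection{Refining the curves}

Given $f^{(s)}$, linearize \eqref{Phi} as
\begin{equation}\label{lin}
\psi^{(s)}_{f,\gamma}(\lambda,x)=\sum_ge^{\ii\lambda F_g^{(s)}(x)}\Bigl[\gamma_g(\lambda)+\ii\lambda c_g^{(0)}(\lambda)\{F_g(x)-F_g^{(s)}(x)\}\Bigr].
\end{equation}
The next family $f^{(s+1)}$ is obtained by minimizing $Q_n(\psi^{(s)}_{f,\gamma})$ over $f_{kj}\in\cH_n$ and $|\gamma_g(\lambda)|\le1$. This is a convex least squares problem in $O(n)$ variables. Every minimization need only be carried out to accuracy $1/n$, so Algorithm 1 runs in time polynomial in $n$ for fixed $T,p,r,L$.

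\begin{algorithm}[htb]
\caption{Subgroup estimation from one contrast per subject}
\begin{algorithmic}[1]
\STATE Compute $W_i=u^\top Y_i$ for $i=1,\ldots,n$.
\STATE Obtain $\widehat m$, $f^{(0)}$ and $c^{(0)}$ from \eqref{init}.
\FOR{$s=0,\ldots,\lceil\log_2n\rceil-1$}
\STATE Obtain $f^{(s+1)}$ by fitting \eqref{lin}.
\ENDFOR
\RETURN $\widehat m$, the last iterate $\widehat f$, and $\widehat\pi_g=c_g^{(0)}(0)$.
\end{algorithmic}
\end{algorithm}

\section{Identification and asymptotic properties}

Let $\|\cdot\|_2$ be the norm of $L_2[0,1]$, with $\|h\|_2^2=\sum_{k,j}\|h_{kj}\|_2^2$ for a family. Put $\Delta=\{y\in\R^T:0<y_1<\cdots<y_T<1\}$, and let $\cD=\Delta^p$ be the set of designs whose columns lie in $\Delta$. We use the following conditions for identification.

\begin{itemize}
\item[(A1)] For each $j$, the curves $f_{1j},\ldots,f_{m_jj}$ are distinct, belong to $C^{d_j+1}[0,1]$ and are orthogonal in $L_2[0,1]$ to the polynomials of degree at most $d_j$. All $\pi_{kj}$ are positive.
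\item[(A2)] $X_i$ has a density that is positive almost everywhere on $\cD$.
\item[(A3)] $(G_i,\varepsilon_i)$ is independent of $X_i$.
\item[(A4)] Either (a) $T\ge q+1$, or (b) $(G_i,b_i,\varepsilon_i)$ is independent of $X_i$ and $T\ge\max\{2,d_1+1,\ldots,d_p+1\}$.
\end{itemize}

Condition (A2) allows dependent covariates. It covers both designs with full support and covariates such as time that increase between visits. No moments are assumed, and the joint law of $(G_i,\varepsilon_i)$ is unrestricted. Under (A4a), the random effects may depend in any way on all other variables.

\begin{theorem}\label{th1}
Consider two models \eqref{model} with the same $T,p,d_1,\ldots,d_p$ and arbitrary finite numbers of subgroups. Suppose that both satisfy (A1)--(A4) and that they give the same law of $(X_i,Y_i)$.
\begin{itemize}
\item[(i)] For every $x\in\cD$, the random array $\bigl(f^{(d_j+1)}_{G_{ij}j}(x_{tj})\bigr)_{t,j}$ has the same law in both models.
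\item[(ii)] If $m_j\le2^T-1$ in one model, then the models have the same $m_j$ and, up to labels, the same pairs $(f_{kj},\pi_{kj})$.
\item[(iii)] If this bound holds for every $j$, then they also have the same joint proportions $\pi_g$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) removes the random effects and the errors completely. In the remaining noiseless problem, each visit can be placed so as to halve a set of candidate curves, which explains the logarithm. Part (iii) covers up to $(2^T-1)^p$ joint subgroups. By the next theorem, that many unstructured curves would require a number of visits growing linearly in $p$.
\end{remark}

\begin{theorem}\label{th2}
Let $T\ge1$, and let $X_i$ have any law satisfying (A2).
\begin{itemize}
\item[(i)] For every $m\ge2^T$, two models satisfying (A1) and (A3) with $m_1=m$ and $m_2=\cdots=m_p=1$ have different sets of curves but the same law of $(X_i,Y_i)$. They can be chosen with infinitely differentiable curves, equal proportions, zero random effects and independent $N(0,\sigma^2)$ errors with any given $\sigma$. For $m=2^T$, they have no curve in common on the first covariate.
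\item[(ii)] If $T\le q$ and the random effects are unrestricted, then every choice of curves and proportions is compatible with (A3) and with every conditional law of $Y_i$ given $X_i$.
\end{itemize}
Consequently, the smallest $T$ for which the curves and proportions are identified in all models satisfying (A1)--(A3) with $\max_jm_j\le m$ is
\[
T^*=\max\{q+1,\ \lfloor\log_2m\rfloor+1\}.
\]
\end{theorem}

\begin{remark}
\citet{bo} ask about discrete outcomes. Suppose that we observe, instead of $Y_i$, counts $N_{it}$ that are independent Poisson variables with means $e^{Y_{it}}$ given $(X_i,Y_i)$. For $s\in[0,1]^T$,
\[
E\Bigl\{\prod_t(1-s_t)^{N_{it}}\Bigm|X_i\Bigr\}=E\Bigl\{\exp\Bigl(-\sum_ts_te^{Y_{it}}\Bigr)\Bigm|X_i\Bigr\}.
\]
This Laplace transform determines the law of $Y_i$ given $X_i$. Hence $T^*$ is also the exact threshold for the Poisson additive mixed model under (A1)--(A3).
\end{remark}

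For estimation, fix $\delta>0$. Let $\mathcal P_m$ be the class of random intercept models satisfying (A3) and the following conditions.
\begin{itemize}
\item[(A5)] $m_j\le m$, $f_{kj}\in\cH$, $\pi_{kj}\ge\delta$, and $\|f_{kj}-f_{lj}\|_2\ge\delta$ for $k\ne l$.
\item[(A6)] $X_i$ has a density that is at most $1/\delta$ everywhere and at least $\delta$ on $\cD$. Moreover, $E|u^\top\varepsilon_i|\le L$.
\end{itemize}

\begin{theorem}\label{th3}
Let $T\ge2$ and $m\le2^T-1$. There are constants $C,n_1$ and a sequence $\eta_n\to0$, depending only on $(T,p,r,L,\delta)$, with the following property. For $n\ge n_1$ and every model in $\mathcal P_m$, with probability at least $1-\exp(-n^{1/(2r+1)}/2)$, Algorithm 1 returns $\widehat m_j=m_j$ for all $j$ and, after relabelling,
\[
\|\widehat f-f\|_2^2\le Cn^{-2r/(2r+1)},\qquad \max_g|\widehat\pi_g-\pi_g|\le\eta_n .
\]
\end{theorem}

\begin{remark}
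This is the optimal rate for a single univariate curve with known memberships. For comparison, the rate stated in Theorem 2 of \citet{bo} is $J_n/n_0+J_n^{-2r}$, where $J_n$ counts the knots and $n_0$ is the smallest number of visits. In Theorem \ref{th3} the separation $\delta$ is unknown and may be small relative to the noise. The curves may be linearly dependent or agree on intervals.
\end{remark}

Let $D_j$ be the Hausdorff distance in $L_2[0,1]$ between an estimated set of curves on covariate $j$ and the true set.

\begin{theorem}\label{th4}
Fix $T\ge2$, $p,r,L,m$ and a sufficiently small $\delta>0$. As $n\to\infty$,
\[
\inf_{\text{estimators}}\ \sup_{\mathcal P_m}\ E\sum_{j=1}^pD_j^2\ \asymp\
\begin{cases}
n^{-2r/(2r+1)},&m\le2^T-1,\\
1,&m\ge2^T.
\end{cases}
\]
\end{theorem}

\begin{remark}
Identification of a mixture with unknown errors need not imply a fast rate, since the inverse problem may be ill-posed. Here there is no intermediate regime. The reason is that $T-1$ visits can single out one curve from any set of fewer than $2^T$, which leaves one visit free to measure that curve at any point.
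\end{remark}

\section{Examples}

\textbf{\emph{Case I}}: Suppose that a response can flare during three disjoint periods, and describe the flares by centered functions $\phi_0,\phi_1,\phi_2$ with disjoint supports. With the same independent errors, the equally weighted populations
\[
\{0,\ \phi_0+\phi_1,\ \phi_0+\phi_2,\ \phi_1+\phi_2\}
\quad\text{and}\quad
\{\phi_0,\ \phi_1,\ \phi_2,\ \phi_0+\phi_1+\phi_2\}
\]
cannot be distinguished from two visits. Yet a quarter of the first population never flares, while everyone in the second does. Three visits distinguish them. By Theorem \ref{th1}, no such ambiguity occurs with two visits and three subgroups.

\medskip\noindent
\textbf{\emph{Case II}}: A growth mixture model with a random intercept and a random slope in time has $p=d_1=1$ and $q=2$. Under (A1)--(A3), three visits identify up to seven trajectory shapes, modulo linear trends. Under (A4b), two visits identify up to three. In these ranges, no distribution of the random effects or errors can imitate an additional shape.

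\medskip\noindent
\textbf{\emph{Case III}}: The model fitted to the PBC data by \citet{bo} has a random intercept and $(m_1,m_2,m_3)=(3,1,1)$. A model of this size has $T^*=2$, whereas their analysis used only patients with at least nine visits. The threshold would still be two with three subgroups on every covariate. We do not claim that the PBC study satisfies (A2) and (A3).

\section{Discussion}

Under (A1)--(A3), the number of visits needed to identify covariate-specific subgroups is the larger of $q+1$ and $\lfloor\log_2m\rfloor+1$. This is a worst-case threshold, and particular families of curves can be identified with fewer visits. The argument relies on continuous variation of the covariates that is independent of the memberships and errors. It does not cover fixed common visit times or informative visits.

The rate theorem is proved only for the random intercept model with fixed $T$ and $p$. Its constants come from a compactness argument and are not explicit. The initial search is polynomial in $n$ but would be expensive in practice, and we have not studied it numerically. It remains open whether the oracle rate holds at the threshold with random slopes, and how the risk depends on $m$, $p$ and $\delta$.

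\section*{Appendix}

We drop the subject index and let $C$ denote constants that do not depend on $n$. Theorem \ref{th1} uses only Lemmas \ref{split}--\ref{comb}. Removing individual effects by contrasts and then taking characteristic functions is familiar from panel data \citep{ab}. The idea of eliminating error transforms through covariate variation is that of \citet{kl}. Our first lemma implements it for arbitrary curves, by the classical rearrangement argument.

\begin{lemma}\label{split}
Let $(a_k(z))_{z\in\mathbb N}$, $k\in\cK$, be finitely many real sequences, and let $\cV$ be a finite-dimensional space of complex sequences. There are an infinite set $N\subset\mathbb N$, a countable set $\Lambda_0\subset\R$ and a partition of $\cK$ into blocks such that:
\begin{itemize}
\item[(a)] $a_k-a_l$ is constant on $N$ whenever $k$ and $l$ lie in the same block;
\item[(b)] if $\lambda\in\R\setminus\Lambda_0$, $v_k\in\cV$ and $\sum_kv_k(z)e^{\ii\lambda a_k(z)}=0$ on $N$, then the sum over each block vanishes on $N$.
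\end{itemize}
\end{lemma}

\begin{proof}
Every real sequence has a constant or strictly monotone subsequence. Choose $N$ so that each difference $a_k-a_l$ is of one of these types, and define the blocks by constant differences. Choose representatives $\bar a_1,\ldots,\bar a_R$ of the blocks, ordered so that $\bar a_s-\bar a_{s'}$ is strictly increasing for $s>s'$.

The dimension of the restriction of $\cV$ to a tail of $N$ is eventually constant. After deleting finitely many elements, it equals some $D$ for every tail, including $N$ itself. The case $D=0$ is trivial. Otherwise let $\phi_1,\ldots,\phi_D$ be a basis on $N$. It remains independent on every tail. We can therefore choose $D$-element sets $N_1,\ldots,N_R\subset N$, each lying to the right of the previous one, with $\det[\phi_d(z)]_{z\in N_s,\,d\le D}\ne0$.

Consider the square matrix with rows $z\in\bigcup_sN_s$, columns $(s,d)$ and entries $\phi_d(z)e^{\ii\lambda\bar a_s(z)}$. By Laplace expansion, its determinant is
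\[
\sum_\sigma\pm\Bigl(\prod_{s=1}^R\det[\phi_d(z)]_{\sigma(z)=s,\,d\le D}\Bigr)\exp\Bigl\{\ii\lambda\sum_z\bar a_{\sigma(z)}(z)\Bigr\},
\]
where $\sigma$ ranges over the maps that assign $D$ rows to each $s$. If $z<z'$ and $\sigma(z)>\sigma(z')$, exchanging these two values strictly increases $\sum_z\bar a_{\sigma(z)}(z)$. The largest frequency is thus attained only by the map equal to $s$ on $N_s$, and its coefficient is nonzero. The determinant is consequently a nonzero entire function of $\lambda$. Let $\Lambda_0$ be its set of real zeros.

By (a), the sum over block $s$ has the form $\bar v_s(z)e^{\ii\lambda\bar a_s(z)}$ on $N$, with $\bar v_s\in\cV$. For $\lambda\notin\Lambda_0$, invertibility of the matrix forces all coordinates of every $\bar v_s$ in the basis to vanish.
\end{proof}

\begin{lemma}\label{deriv}
Let $a_k(s)$ be finitely many real functions defined for small $s\ge0$ and differentiable at $0$.
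\begin{itemize}
\item[(a)] For all $\lambda$ outside a countable set, every identity $\sum_k\gamma_ke^{\ii\lambda a_k(s)}\equiv0$ with $\gamma_k\in\mathbb C$ implies $\sum_{k:a_k'(0)=\xi}\gamma_ke^{\ii\lambda a_k(0)}=0$ for each $\xi\in\R$.
\item[(b)] If the $\chi_k$ are continuous on $[0,1]$ and $\sum_k\chi_k(\lambda)e^{\ii\lambda a_k(s)}=0$ for all $\lambda\in[0,1]$ and all $s$, then $\sum_k\chi_k(0)e^{\ii a_k'(0)}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{split} along a sequence $s_z\downarrow0$, with $\cV$ the constant sequences. Within a block, $a_k-a_l$ is constant along a sequence tending to $0$, so $a_k'(0)=a_l'(0)$. Letting $z\to\infty$ in the block sums and adding them gives (a). For (b), apply (a) with $\gamma_k=\chi_k(\lambda)$ and let $\lambda\to0$ outside the exceptional set. This gives $\sum_{k:a_k'(0)=\xi}\chi_k(0)=0$. Multiply by $e^{\ii\xi}$ and sum over $\xi$.
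\end{proof}

Let $\varphi_k$, $k\in\cK$, be finitely many distinct functions on an infinite set. For a finite subset $A$ of the domain, an \emph{$A$-class} is a maximal set of indices whose functions agree on $A$. The next lemma is known in other language. Part (a) is the halving argument used by \citet{wy}, and part (c) is the bound for null designs and marginal polytopes \citep{fp,kahle}.

\begin{lemma}\label{comb}
\begin{itemize}
\item[(a)] If $1\le|\cK|<2^{s+1}$, then some set $A$ of $s$ points has a class with one element.
\item[(b)] Consider $p$ such families with $|\cK_j|<2^{T+1}$, and a nonempty $\cS\subset\prod_j\cK_j$. There are sets $A_j$ of $T$ points and $A_j$-classes whose product contains exactly one element of $\cS$.
\item[(c)] If a nonzero $w\in\R^{\cK}$ sums to zero over every $A$-class whenever $|A|=s$, then $w$ has at least $2^s$ positive entries.
\end{itemize}
\end{lemma}

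\begin{proof}
Enlarging $A$ refines its classes. For (a), start with $A$ empty. While the current class has more than one element, add a point at which its functions disagree and pass to a smallest resulting subclass. Its size is at least halved, so at most $s$ points are used. Add arbitrary points if necessary.

For (b), apply (a) to the first coordinates occurring in $\cS$. Keep the elements of $\cS$ with the isolated first coordinate, and continue with the other coordinates in turn.

In (c), the hypothesis also holds for $|A|<s$. In particular $\sum_kw_k=0$, which settles $s=0$ and shows that $w$ has two nonzero entries. For $s\ge1$, choose a point $y$ separating the corresponding functions. Two different $\{y\}$-classes then carry nonzero restrictions of $w$. Each restriction satisfies the hypothesis with $s-1$, and induction completes the proof.
\end{proof}

In Lemmas \ref{indep}--\ref{emp}, $u$ is the contrast of Section 2.2. For finitely many Lipschitz curves, let $\mathcal E\subset(0,1)$ be the set on which all are differentiable. If two such curves are distinct and have integral zero, their derivatives differ on a subset of $\mathcal E$ of positive measure.

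\begin{lemma}\label{indep}
Suppose that each covariate has fewer than $2^{T+1}$ curves, which are distinct members of $\cH$. For all but countably many $\lambda$, the functions $e^{\ii\lambda F_g}$ are linearly independent on $\cD$.
\end{lemma}

\begin{proof}
Fix a nonempty set $\cS$ of membership vectors. Apply Lemma \ref{comb}(b) to the derivatives on $\mathcal E$, and sort the sets $A_j$ to form the columns of $x\in\cD$. Since no $u_t$ vanishes, one $g\in\cS$ has a gradient $\nabla F_g(x)$ different from those of all other members of $\cS$. Choose a direction $v$ that preserves these differences. Lemma \ref{deriv}(a), applied along $x+sv$, excludes a linear relation with support exactly $\cS$, except for countably many $\lambda$. There are finitely many sets $\cS$.
\end{proof}

The next lemma shows that the linearized problem is well-posed at the threshold.

\begin{lemma}\label{coer}
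Let $f$ have $m_j<2^T$ distinct curves from $\cH$ on covariate $j$. Let $c\in\mathcal C$ satisfy $\sum_{g:g_j=k}c_g(0)>0$ for all $k,j$. There is $\kappa>0$ such that
\begin{equation}\label{coereq}
\frac1K\sum_{\lambda\in\Lambda}\int_{\cD}\Bigl|\sum_ge^{\ii\lambda\tilde F_g(x)}\{\gamma_g(\lambda)+\ii\lambda\tilde c_g(\lambda)H_g(x)\}\Bigr|^2dx\ \ge\ \kappa\|h\|_2^2
\end{equation}
whenever $K\ge1/\kappa$, $(\tilde f,\tilde c)$ is within $\kappa$ of $(f,c)$ in the supremum norm, $\gamma_g(\lambda)\in\mathbb C$, and the $h_{kj}\in L_2[0,1]$ are real with integral zero.
\end{lemma}

\begin{proof}
Put $\Phi_{kj}(\lambda,x)=\sum_{g:g_j=k}c_g(\lambda)e^{\ii\lambda F_g(x)}$. As $\lambda\to0$, this converges uniformly in $x$ to a positive number. By Lemma \ref{indep} and continuity, there is a compact interval $I\subset(0,1)$ of positive length on which no $\Phi_{kj}$ vanishes and the Gram matrix of the $e^{\ii\lambda F_g}$ in $L_2(\cD)$ is invertible. Define
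\[
A_\lambda h=\sum_gc_g(\lambda)e^{\ii\lambda F_g}H_g=\sum_{t,j}u_t\sum_k\Phi_{kj}(\lambda,x)h_{kj}(x_{tj}).
\]
Let $P_\lambda$ be the orthogonal projection onto the complex span of the $e^{\ii\lambda F_g}$, and set
\[
V_\lambda(h)=\|A_\lambda h\|_{L_2(\cD)}^2-\|P_\lambda A_\lambda h\|_{L_2(\cD)}^2,\qquad V(h)=\int_IV_\lambda(h)\,d\lambda .
\]
These are bounded nonnegative quadratic forms on all real square integrable families $h$.

\emph{Step 1: decomposition.} Expand the squares. The terms of $\|A_\lambda h\|^2$ that pair an entry $(t,j)$ with itself contribute $\langle h,Mh\rangle$ to $V(h)$. Here $M$ is multiplication by a block diagonal symmetric matrix, with blocks defined by
\[
\xi^\top M_j(y)\xi=\sum_tu_t^2\int_I\int_{\{x\in\overline\cD:\,x_{tj}=y\}}\Bigl|\sum_k\xi_k\Phi_{kj}(\lambda,x)\Bigr|^2 .
\]
The inner integral is over the other $Tp-1$ coordinates. By dominated convergence, $M$ is continuous on $[0,1]$.

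A term pairing two different entries, after the remaining coordinates are integrated out, has a bounded kernel in $(y,y')$ that is continuous for $y\ne y'$. The projection term has a continuous kernel, because the inverse Gram matrix is continuous on $I$. Hence
\begin{equation}\label{MR}
V(h)=\langle h,(M+R)h\rangle,
\end{equation}
where $R$ is a symmetric integral operator with a bounded kernel that is continuous off the diagonal. In particular, $R$ is compact and maps $L_2$ into the continuous functions.

\emph{Step 2: isolating a curve with $T-1$ visits.} Fix $j$, $y_0\in[0,1]$ and a nonempty $\cS\subset\{1,\ldots,m_j\}$. Since $|\cS|<2^T$, Lemma \ref{comb}(a) gives $k\in\cS$ and $T-1$ points of $\mathcal E\setminus\{y_0\}$ that distinguish $f_{kj}'$ from every other $f_{lj}'$, $l\in\cS$. Sort these points together with $y_0$ to form column $j$, and let $t$ be the position of $y_0$. Fix the other columns in $\Delta$.

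Let $x(y,z)$ be the design obtained by replacing $y_0$ with $y$ and shifting the other entries of column $j$ by $v/z$, $z\in\mathbb N$. For small $v\in\R^{T-1}$, the strict order is preserved for all $z$ and all $y$ in an interval $U$ that is a neighborhood of $y_0$ in $[0,1]$. Put
\[
\tau_l(z)=\sum_{t'\ne t}u_{t'}f_{lj}(x_{t'j}(y,z)),
\]
which does not depend on $y$. Choose $v$ outside finitely many hyperplanes, so that $\tau_k-\tau_l$, as a function of $1/z$, has a nonzero derivative at $0$ for each $l\in\cS\setminus\{k\}$. These differences are then not constant along any subsequence. Thus, whenever Lemma \ref{split} is applied to $(\tau_l)$, the block $B$ containing $k$ satisfies
\begin{equation}\label{iso}
B\cap\cS=\{k\}.
\end{equation}
Moreover, there are $\beta_l(\lambda)\ne0$, $\lambda\in I$, with
\begin{equation}\label{factor}
\Phi_{lj}(\lambda,x(y,z))=\beta_l(\lambda)e^{\ii\lambda u_tf_{lj}(y)}e^{\ii\lambda\tau_l(z)} .
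\end{equation}

\emph{Step 3: $M$ is uniformly positive definite.} Suppose that $\xi^\top M_j(y_0)\xi=0$ with $\xi\ne0$, and use Step 2 with $\cS$ the support of $\xi$. Each $x(y_0,z)$ is interior to the slice $x_{tj}=y_0$. By continuity, $\sum_l\xi_l\Phi_{lj}(\lambda,x(y_0,z))=0$ for all $z$ and $\lambda\in I$. Lemma \ref{split}, \eqref{iso} and \eqref{factor} give $\xi_k\beta_k(\lambda)=0$ for some $\lambda\in I$, a contradiction. Uniformity follows from continuity on $[0,1]$.

\emph{Step 4: $V(h)=0$ only if every $h_{kj}$ is constant.} Suppose that $V(h)=0$. Since $V$ is nonnegative, \eqref{MR} gives $h=-M^{-1}Rh$, so $h$ is continuous. Also $V_\lambda(h)=0$ for every $\lambda\in I$, by continuity in $\lambda$. Thus $A_\lambda h$ is a linear combination of the $e^{\ii\lambda F_g}$ throughout $\overline\cD$.

Fix $j$ and $y_0$. Let $\cS$ be the set of $l$ for which $h_{lj}$ is constant on no neighborhood of $y_0$, and suppose that it is nonempty. Use Step 2, shrinking $U$ so that $h_{lj}$ is constant on $U$ for $l\notin\cS$. Define $\zeta_l(z)$ like $\tau_l(z)$, with $h$ in place of $f$. Evaluate the linear relation at $x(y,z)$ and collect terms by $l=g_j$. The other columns are fixed, so for some coefficients $\gamma_l(\lambda)$,
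\[
\sum_le^{\ii\lambda u_tf_{lj}(y)}\bigl[\gamma_l(\lambda)+\beta_l(\lambda)\{u_th_{lj}(y)+\zeta_l(z)\}\bigr]e^{\ii\lambda\tau_l(z)}=0 .
\]
Apply Lemma \ref{split} with $\cV$ spanned by $1$ and the $\zeta_l$. Its blocks, subsequence and exceptional set do not depend on $y$. Take the sum over $B$ at one fixed $z\in N$, and divide by $u_t\beta_k(\lambda)e^{\ii\lambda\tau_k(z)}$. By \eqref{iso}, for all but countably many $\lambda\in I$ there are $\tilde\gamma_l(\lambda)$ with
\[
h_{kj}(y)e^{\ii\lambda u_tf_{kj}(y)}+\sum_{l\in B}\tilde\gamma_l(\lambda)e^{\ii\lambda u_tf_{lj}(y)}=0,\qquad y\in U.
\]
As $h_{kj}$ is continuous and nonconstant on $U$, there are $y_1,y_2,\ldots\in U$ at which it takes distinct values. Apply Lemma \ref{split} again, to the sequences $u_tf_{lj}(y_z)$ and the space spanned by $1$ and $h_{kj}(y_z)$. Choose $\lambda\in I$ outside both exceptional sets. The sum over the block containing $k$ shows that $h_{kj}(y_z)$ is constant along a subsequence, a contradiction. Hence all components of $h$ are locally constant, and therefore constant.

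\emph{Step 5: conclusion.} Suppose that families $h_z$ with zero integrals and unit norm satisfy $V(h_z)\to0$. A subsequence converges weakly. Its limit is zero by weak lower semicontinuity of $V$ and Step 4. Then $Rh_z\to0$ by compactness, so $\langle h_z,Mh_z\rangle\to0$, contrary to Step 3. Thus $V(h)\ge\kappa_0\|h\|_2^2$ on families with zero integrals, for some $\kappa_0>0$.

Since the Gram matrices are invertible on $I$, the form $V_\lambda$ is continuous in operator norm as a function of $(\lambda,f,c)$ there. Replacing $(f,c)$ by a nearby $(\tilde f,\tilde c)$, and the integral by a fine Riemann sum, therefore gives $K^{-1}\sum_{\lambda\in\Lambda\cap I}\tilde V_\lambda(h)\ge\kappa_0\|h\|_2^2/2$. For $\lambda\in I$, the integral in \eqref{coereq} is at least $\lambda^2\tilde V_\lambda(h)$, and $\min I>0$.
\end{proof}

Put $\rho_n=n^{-r/(2r+1)}$ and $\|\psi\|_*^2=K^{-1}\sum_{\lambda\in\Lambda}E|\psi(\lambda,X)|^2$. Let $\Phi$ be the true regression function in \eqref{Phi}. Let $\Psi$ be the class of all functions of the form \eqref{lin}, with any orders $m_j<2^T$, any two families of curves from $\cH$, and any coefficients $\gamma_g(\lambda)$ and $c^{(0)}_g(\lambda)$ in the unit disc. It contains $\Phi$ and all candidates in \eqref{init}.

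\begin{lemma}\label{emp}
Uniformly over $\mathcal P_{2^T-1}$, with probability at least $1-CKe^{-n\rho_n^2}$,
\begin{equation}\label{event}
\bigl|Q_n(\psi)-Q_n(\Phi)-\|\psi-\Phi\|_*^2\bigr|\le\tfrac12\|\psi-\Phi\|_*^2+C\rho_n^2\quad\text{for all }\psi\in\Psi .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda\in\Lambda$ and suppress it in $\psi$ and $\Phi$. Put $\ell_\psi=|e^{\ii\lambda W}-\psi(X)|^2-|e^{\ii\lambda W}-\Phi(X)|^2$, and write $P_n$ and $P$ for the sample mean and the expectation. The class is uniformly bounded, so
\[
P\ell_\psi=E|\psi(X)-\Phi(X)|^2,\qquad |\ell_\psi-\ell_{\tilde\psi}|\le C|\psi-\tilde\psi|,\qquad P\ell_\psi^2\le CP\ell_\psi .
\]
The logarithm of the $\epsilon$-covering number of $\cH$ in the supremum norm is at most $C\epsilon^{-1/r}$ \citep[Theorem 2.7.1]{vw}. Our class is a finite union of Lipschitz images of products of $\cH$ and discs. Since $n\rho_n^2=\rho_n^{-1/r}$, it has $2^{-l}\rho_n$-nets $\Psi_l$ with $\log|\Psi_l|\le C2^{l/r}n\rho_n^2$.

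Bernstein's inequality and a union bound give $|(P_n-P)\ell_\psi|\le P\ell_\psi/4+C\rho_n^2$ on $\Psi_0$, except with probability $2e^{-n\rho_n^2}$. For $l\ge1$, Hoeffding's inequality gives
\[
|(P_n-P)(\ell_\psi-\ell_{\tilde\psi})|\le C2^{-l+l/(2r)}\rho_n^2
\]
for all $\psi\in\Psi_l$ and $\tilde\psi\in\Psi_{l-1}$ at distance at most $3\cdot2^{-l}\rho_n$, except with probability $2\exp(-2^{l/r}n\rho_n^2)$. Sum these bounds along the nearest net points $\psi_l$ of a given $\psi$, and use $P\ell_{\psi_0}\le2P\ell_\psi+2\rho_n^2$. This proves the inequality at one frequency. A union bound and an average over $\Lambda$ give \eqref{event}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For each $j$, list the distinct curves occurring in either model as $f_{kj}$, $k\in\cK_j$. Regard both membership vectors as elements of $\prod_j\cK_j$, and let $w_g=\pi_g-\tilde\pi_g$ be the difference of their probabilities. For $y\in\Delta$ and $0\le d<T$, put
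\[
\mathcal N_d(y)=\Bigl\{\nu\in\R^T:\sum_t\nu_ty_t^a=0\text{ for }0\le a<d\Bigr\}.
\]
This subspace varies continuously with $y$, and $\mathcal N_0(y)=\R^T$.

We use the following \emph{path property}. If $u\in\R^T$ has no zero entry and $\nu\in\mathcal N_d(y)$, there is a smooth path $y(s)$ in $\Delta$ such that
\begin{equation}\label{path}
y(0)=y,\qquad u_ty_t'(0)=\nu_t,\qquad \sum_tu_ty_t(s)^a\text{ is constant for }0\le a\le d .
\end{equation}
Indeed, the Jacobian $(au_ty_t^{a-1})_{1\le a\le d,\,t\le T}$ has rank $d$, and $(\nu_t/u_t)_t$ lies in its kernel. The implicit function theorem gives the path.

For a multi-index $\ell$ with $1\le\ell_j\le d_j+1$, we claim that
\begin{equation}\label{Rl}
\sum_gw_g\exp\Bigl\{\ii\sum_{t,j}\nu_{tj}f^{(\ell_j)}_{g_jj}(x_{tj})\Bigr\}=0
\quad\text{for all }x\in\cD,\ \nu_{\cdot j}\in\mathcal N_{d_j+1-\ell_j}(x_{\cdot j}).
\end{equation}

\emph{The case $\ell=(1,\ldots,1)$ under (A4a).} Let $Z(x)$ be the $T\times q$ design matrix of the random effects, including the intercept. If $Z(x)^\top u=0$, they cancel from $u^\top Y$. Equality of the conditional laws and (A3) give, for almost every $x\in\cD$ and all such $u$,
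\begin{equation}\label{cf}
\sum_g\chi_g(u)\exp\Bigl\{\ii\sum_{t,j}u_tf_{g_jj}(x_{tj})\Bigr\}=0 .
\end{equation}
Here $\chi_g(u)$ is the difference of $E\{I(G=g)e^{\ii u^\top\varepsilon}\}$ between the models. It is continuous, and $\chi_g(0)=w_g$.

Each $q\times q$ minor of $Z(x)$ is a nonzero polynomial, because the $q$ monomials defining the columns are linearly independent. The set $\cD_0\subset\cD$ on which none vanishes is therefore open and dense. On $\cD_0$ the kernel of $Z(x)^\top$ varies continuously, so \eqref{cf} holds at every point of $\cD_0$. Since $T\ge q+1$, each row of $Z(x)$ is there a combination of the others. The kernel thus lies in no coordinate hyperplane, and it contains a vector $u$ with no zero entry.

Fix such $x$ and $u$, and take $\nu_{\cdot j}\in\mathcal N_{d_j}(x_{\cdot j})$. Move each column along the path \eqref{path} with $d=d_j$. Then $Z(x(s))^\top u=0$, so \eqref{cf} holds at $(x(s),\lambda u)$ for all $\lambda$ and small $s$. Lemma \ref{deriv}(b) gives \eqref{Rl} on $\cD_0$, and continuity extends it to $\cD$.

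\emph{The same case under (A4b).} Take $u=(1,\ldots,1,1-T)^\top$, which cancels $\alpha$. Identity \eqref{cf} holds at $\lambda u$, with the coefficients replaced by the differences of
\[
E\Bigl[I(G=g)\exp\Bigl\{\ii\lambda\Bigl(u^\top\varepsilon+\sum_{j,a}b_{ja}\sum_tu_tx_{tj}^a\Bigr)\Bigr\}\Bigr].
\]
By continuity it holds for every $x\in\cD$. These coefficients are continuous in $\lambda$, equal $w_g$ at $\lambda=0$, and stay constant along the paths \eqref{path} with $d=d_j$. Lemma \ref{deriv}(b) again gives \eqref{Rl}.

\emph{Induction.} Suppose that \eqref{Rl} holds for $\ell$ and that $\ell_j\le d_j$. Put $d=d_j-\ell_j$ and $y=x_{\cdot j}$. The divided difference weights $u_t=\prod_{t'\ne t}(y_t-y_{t'})^{-1}$ are nonzero. They form a vector of $\mathcal N_{T-1}(y)\subset\mathcal N_{d+1}(y)$, since $d+1\le d_j\le T-1$. Given $\nu\in\mathcal N_d(y)$, take the path \eqref{path}. Along it, $\lambda u\in\mathcal N_{d+1}(y(s))$. Insert $y(s)$ and $\lambda u$ as the $j$th columns in \eqref{Rl}, and treat the factors from the other columns as constant coefficients. Lemma \ref{deriv}(b) yields \eqref{Rl} with $\ell_j$ increased by one. This proves the claim.

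When $\ell_j=d_j+1$ for all $j$, the array $\nu$ is unrestricted. Then \eqref{Rl} is the equality of the characteristic functions in (i).

By the normalization in (A1), the functions $f_{kj}^{(d_j+1)}$, $k\in\cK_j$, are distinct on $(0,1)$. Any $T$ points can be sorted to form a column of $x$. Thus (i) says that $w$ sums to zero over every product of $A_j$-classes of these functions with $|A_j|=T$.

For (ii), suppose that the first model has $m_j<2^T$. Summing over the classes of the other covariates shows that $(\pi_{kj}-\tilde\pi_{kj})_k$ sums to zero over every $A_j$-class. This vector has at most $m_j$ positive entries, so it is zero by Lemma \ref{comb}(c). For (iii), we now have $|\cK_j|=m_j$ for all $j$. If $w\ne0$, Lemma \ref{comb}(b) gives a product of classes containing exactly one point of its support, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
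(i) Let $\phi_0,\ldots,\phi_T$ be the $(d_1+1)$th derivatives of nonzero smooth bumps with disjoint supports in $(0,1)$. They are nonzero and orthogonal to the polynomials of degree at most $d_1$. For $\omega\in\{0,1\}^{T+1}$, put $f_\omega=\sum_l\omega_l\phi_l$. On the first covariate, one model uses the $2^T$ curves with $\sum_l\omega_l$ even, and the other uses those with $\sum_l\omega_l$ odd. If $m>2^T$, add the curves $k\phi_0$, $2\le k\le m-2^T+1$, to both. Use equal proportions, zero curves on the other covariates and zero random effects, with memberships, errors and covariates mutually independent.

Any $T$ design points miss the support of some $\phi_l$. Changing $\omega_l$ is then a bijection between the even and odd curves that preserves their values at these points. The conditional laws of $Y$ are therefore equal for every design.

(ii) If $T\le q$, then $Z(X)$ has rank $T$ almost surely, because a $T\times T$ minor is a nonzero polynomial. Given $(X,Y)$, draw $(G,\varepsilon)$ independently from any desired law and choose any curves. The $T$ equations \eqref{model} can then be solved for $(\alpha,b)$.

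The formula for $T^*$ follows from (i), (ii) and Theorem \ref{th1}, since $m\le2^T-1$ exactly when $T\ge\lfloor\log_2m\rfloor+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
For large $n$, the event \eqref{event} has the required probability. Take any sequence of sample sizes tending to infinity, any models in $\mathcal P_m$ with parameters $(m^*,f^*,c^*)$ depending on $n$, and any samples satisfying \eqref{event}. It suffices to find a subsequence along which $\widehat m=m^*$ and, after relabelling,
\[
\|\widehat f-f^*\|_2=O(\rho_n),\qquad \widehat\pi-\pi^*\to0.
\]
Indeed, failure of the uniform assertions would produce a sequence with no such subsequence.

By the Arzel\`a--Ascoli theorem, we may assume that $m^*$ and $\widehat m$ are constant and that, uniformly,
\[
(f^*,c^*)\to(f^\infty,c^\infty),\qquad(f^{(0)},c^{(0)})\to(\tilde f,\tilde c).
\]
By (A5), the first limit has distinct curves and positive marginal proportions.

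\emph{Initial estimates.} Compare the minimizer of \eqref{init} with the candidate formed from $m^*$, $c^*$ and the nearest curves to $f^*$ in $\cH_K^\circ$. The optimization error is at most $1/n\le\rho_n^2$, so \eqref{event} gives
\[
\frac12\|\Phi_{f^{(0)},c^{(0)}}-\Phi\|_*^2+\frac1K\sum_j(\widehat m_j-m_j^*)\le C(K^{-2}+\rho_n^2)=o(K^{-1}).
\]
Hence $\sum_j\widehat m_j\le\sum_jm_j^*$, and the norm tends to zero. By (A6), convergence of Riemann sums and continuity, $\Phi_{\tilde f,\tilde c}=\Phi_{f^\infty,c^\infty}$ on $[0,1]\times\cD$.

Together, the two limits have at most $2^{T+1}-2$ distinct curves on each covariate. Merge equal curves and apply Lemma \ref{indep}. The coefficients agree for all but countably many $\lambda$, and hence for all $\lambda$ by continuity. Taking $\lambda=0$ shows that each $f_{kj}^\infty$ occurs among the $\tilde f_{lj}$. Thus $\widehat m_j\ge m_j^*$ for every $j$, and so $\widehat m=m^*$. After relabelling, $(\tilde f,\tilde c)=(f^\infty,c^\infty)$. In particular, $\widehat\pi-\pi^*\to0$.

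\emph{Refinement.} Put $e_s=\|f^{(s)}-f^*\|_2$. Differences of members of $\cH$ are uniformly Lipschitz and have integral zero, so $\|f^{(s)}-f^*\|_\infty\le Ce_s^{2/3}$. With $B_g=F_g^*-F_g^{(s)}$,
\[
\psi^{(s)}_{f^*,c^*}-\Phi=\sum_ge^{\ii\lambda F_g^{(s)}}\bigl\{c_g^*(1+\ii\lambda B_g-e^{\ii\lambda B_g})+\ii\lambda(c_g^{(0)}-c_g^*)B_g\bigr\}.
\]
The bound $|1+\ii y-e^{\ii y}|\le y^2/2$ and the upper bound on the design density give
\[
\|\psi^{(s)}_{f^*,c^*}-\Phi\|_*\le C\theta_se_s,\qquad\theta_s=e_s^{2/3}+\|c^{(0)}-c^*\|_\infty .
\]
Compare the fitted pair $(f^{(s+1)},\gamma)$ with the pair formed from $c^*$ and a $C/n$-approximation to $f^*$ in $\cH_n$. By \eqref{event} and the triangle inequality,
\[
\|\psi^{(s)}_{f^{(s+1)},\gamma}-\psi^{(s)}_{f^*,c^*}\|_*\le C(\theta_se_s+\rho_n).
\]
The function on the left has the form in \eqref{coereq}, with base point $(f^{(s)},c^{(0)})$ and $h=f^{(s+1)}-f^*$. Apply Lemma \ref{coer} at $(f^\infty,c^\infty)$. If $n$ is large and $e_s$ is small, the left side is at least $(\delta\kappa)^{1/2}e_{s+1}$. Hence there is a constant $e_*>0$ such that, for all large $n$ and every $s$,
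\[
e_s\le e_*\quad\text{implies}\quad e_{s+1}\le e_s/2+C\rho_n .
\]
Since $e_0\to0$ and $\rho_n\to0$, induction gives $e_s\le2^{-s}e_0+2C\rho_n\le e_*$ for all $s$. At $s=\lceil\log_2n\rceil$, this is $O(\rho_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
The upper bounds follow from Theorem \ref{th3} and the boundedness of $\cH$. For the lower bounds, take a uniform design on $[0,1]^{T\times p}$, zero random effects, and independent normal errors with variance small enough for (A6).

If all $m_j=1$ and only $f_{11}$ is nonzero, the model is an ordinary regression with $nT$ observations. The minimax squared $L_2$ risk over a ball of smoothness $r$ is of order $(nT)^{-2r/(2r+1)}$ \citep{stone}. The standard lower bound uses sums of disjoint small bumps. Choosing bumps with integral zero places these sums in $\cH$.

If $m\ge2^T$, use the two models of Theorem \ref{th2}(i) with $2^T$ subgroups, scaled so that their curves lie in $\cH$. For small $\delta$, both belong to $\mathcal P_m$. They give the same law of the data, while their sets of curves on the first covariate have Hausdorff distance $D>0$. By the triangle inequality, every estimator has risk at least $D^2/4$ under one of them.
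\end{proof}

\end{document}
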